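\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Anonymity and Almost Weak Pareto on Streams of Utility Vectors: A Threshold at Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dubey and Laguzzi showed that an anonymous social welfare function (SWF) satisfying almost weak Pareto exists exactly when the set $Y\subset\R$ of one-period utilities contains no chain ordered like the integers, and that it can then be taken strongly anonymous and stationary.
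We determine how far this extends to $Y\subset\R^d$, where a generation is better off if some coordinate rises and none falls.
The result holds for all $Y\subset\R^2$, and for analytic $Y$ in every dimension.
Each part of it fails for $d=3$.
We give three coanalytic domains with no such chain.
The first admits a strongly anonymous SWF satisfying almost weak Pareto, but no anonymous stationary one.
The second admits an anonymous one, but no strongly anonymous one.
The third admits no anonymous weakly Paretian SWF, although it carries an explicit social welfare order with all these properties.
In terms of an ordinal rank, we characterize the admissible domains under anonymity and stationarity in every dimension, and under strong anonymity for $d\le 3$.

\medskip
\noindent\emph{Keywords:} \texttt{Anonymity,} \texttt{Almost weak Pareto,} \texttt{Social welfare function,} \texttt{Stationarity,} \texttt{Utility vectors.}

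\noindent\emph{Journal of Economic Literature} Classification Numbers: \texttt{D60,} \texttt{D70,} \texttt{D90.}
\end{abstract}

\newpage
\section{Introduction}

A planner who ranks infinite utility streams would like to treat all generations alike and to respond to their gains.
A real-valued social welfare function (SWF, henceforth) cannot meet both demands in full.
\citet{basu2003} proved that anonymity (AN) and strong Pareto are incompatible for such a function as soon as the set $Y$ of one-period utilities has two elements.
Much of the later work therefore weakens the Pareto axiom and asks which domains $Y$ then admit a SWF.

For density versions of the axiom, the admissible domains are the finite ones \citep{petri2019,dubey2021}.
For weak Pareto (WP), \citet{dubey2011} showed that they are the sets containing no chain ordered like the integers.
We call such sets \emph{$\Z$-free}.
On all other domains, even a social welfare order (SWO) satisfying AN and WP is non-constructive \citep{dubey2011a}.
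Recently, \citet{dubey2026} obtained a much stronger possibility result on the same domains.
Every $\Z$-free $Y\subset\R$ admits a monotone SWF that is invariant under all permutations, is stationary, and satisfies almost weak Pareto (AWP), which allows finitely many generations to be left unaffected by an improvement.
Thus a single condition on $Y$ decides four questions: whether there is an explicit SWO satisfying AN and AWP, whether there is such a SWF, whether the SWF can be strongly anonymous, and whether it can be stationary.

These results describe each generation by one number.
If a generation has $d$ members, or its well-being has $d$ components, then $Y$ is a subset of $\R^d$, and it is natural to call a generation better off when some coordinate rises and none falls.
The axioms and the notion of a $\Z$-free set keep their meaning, and $\Z$-freeness is still necessary for a SWF.
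It is also still sufficient for an explicit SWO with all the properties above (see Proposition \ref{P1}).
The construction of the SWF does not carry over, because it uses the countability of $\Z$-free subsets of the line.
We ask in which dimensions the result itself survives.

We show that it holds for every $Y\subset\R^2$, and for every analytic (in particular, every Borel) $Y\subset\R^d$ (see Theorem \ref{T2}).
Neither statement can be pushed one step further.
Among coanalytic subsets of $\R^3$, the four questions determine four different classes of domains (see Theorem \ref{T4}).
In particular, we exhibit a subset of $\R^3$ with no infinite decreasing sequence on which no SWF satisfies AN and WP.
On this domain both the characterization in \citet[Corollary 1]{dubey2026} and the correspondence between representation and construction in \citet[Theorem 2]{dubey2026} break down.
Such a correspondence was known to fail for the Strong Equity axiom \citep{dubey2026b}; our example uses only anonymity and a Pareto axiom.

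We also identify conditions that replace $\Z$-freeness.
In every dimension, a stationary SWF satisfying AN and WP exists if and only if there is a strictly increasing map from $Y$ onto a $\Z$-free set of real numbers (see Theorem \ref{T1}).
Hence the SWF of Dubey and Laguzzi, applied to a scalar index of each generation's well-being, already reaches every domain on which its properties can be met.
An equivalent condition is that a certain ordinal rank have a countable bound.
For $d\le3$, a strongly anonymous SWF satisfying WP, or AWP, exists if and only if this rank is countable at each point of $\R^d$ (see Theorem \ref{T3}).

Our possibility results use the lexicographic comparison of cutoff counts from \citet{dubey2026} and \citet{dubey2026c}, with ordinal ranks in place of utility levels.
A related order is the strongly anonymous leximin of \citet{asheim2013}.
The impossibility results need other arguments, since every chain in a $\Z$-free domain is itself an admissible domain.
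Like that of \citet{basu2003}, they rest in the end on the countability of the rationals.
A conflict between stationarity and anonymity was found by \citet{asheim2021} under monotonicity, restricted dominance and a weak continuity condition; we assume none of these.

Section \ref{sec:2} introduces the rank and the axioms.
Section \ref{sec:3} contains the results, and Section \ref{sec:4} summarizes them.
The three impossibility lemmas are proved in Appendix \ref{app}.

\section{Preliminaries and definitions}
\label{sec:2}

Let $\N=\{1,2,\cdots\}$.
For $a,b\in\R^d$, write $a\le b$ if the inequality holds in every coordinate, and $a<b$ if $a\le b$ and $a\ne b$.
Throughout, $Y$ is a non-empty subset of $\R^d$ and $X=Y^{\N}$.
For $x,y\in X$, write $x\le y$ if $x_t\le y_t$ for all $t$.
Write $x\lhd y$ if $x\le y$ and $x_t<y_t$ for all but finitely many $t$.
The stream $(a,x_1,x_2,\cdots)$ is denoted by $(a,x)$.
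A SWF is a map $W:X\to\R$, and a SWO is a complete and transitive relation on $X$.

We work in the usual set theory with the axiom of choice, and $\omega_1$ is the first uncountable ordinal.
A countable set of countable ordinals has a countable supremum.
There is no strictly monotone map from $\omega_1$ to $\R$, since the gaps between consecutive values would contain distinct rationals.
Consequently, every monotone map from $\omega_1$ to $\R$ is eventually constant.

\subsection{Domain Types}

Let $e\in\R^d$; we do not require $e\in Y$.
The \emph{height} $h(e)$ is $\infty$ if there are $a_1,a_2,\cdots\in Y$ with $e>a_1>a_2>\cdots$.
Otherwise it is the ordinal defined by the well-founded recursion
\[
h(e)=\sup\{h(a)+1: a\in Y,\ a<e\},\qquad \sup\varnothing=0.
\]
The symbol $\infty$ exceeds every ordinal.
The \emph{depth} $h^*(e)$ is defined in the same way with the order on $\R^d$ reversed.
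The \emph{rank} of $e$ is
\[
m(e)=\min\{h(e),h^*(e)\}.
\]

\begin{lemma}
\label{L1}
The following statements hold, as do their duals for $h^*$.
\begin{enumerate}
\item[(a)] If $e\le e'$, then $h(e)\le h(e')$. If $a\in Y$, $a<e$ and $h(a)\ne\infty$, then $h(a)<h(e)$.
\item[(b)] If $\beta$ is an ordinal and $h(e)>\beta$, then some $a\in Y$ satisfies $a<e$ and $h(a)\ge\beta$. If moreover $h(e)\ne\infty$, one can take $h(a)=\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
All but the last assertion are immediate from the definition.
For the last, choose $a\in Y$ of least height subject to $a<e$ and $h(a)\ge\beta$.
If $h(a)>\beta$, some $a'<a$ in $Y$ has $\beta\le h(a')<h(a)$, contrary to this choice.
\end{proof}

\begin{definition}
The domain $Y$
\begin{itemize}
\item has \emph{bounded rank} if there is $\gamma<\omega_1$ such that $m(a)\le\gamma$ for all $a\in Y$;
\item has \emph{pointwise countable rank} if $m(e)<\omega_1$ for all $e\in\R^d$;
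\item is \emph{$\Z$-free} if it contains no chain $\cdots<a_{-1}<a_0<a_1<\cdots$, or equivalently, if $m(a)\ne\infty$ for all $a\in Y$.
\end{itemize}
\end{definition}

Each condition implies the next.
For the first implication, note that if $m(e)>\gamma+1$, then Lemma \ref{L1} gives $a<e$ in $Y$ with $h(a)>\gamma$ and $h^*(a)\ge h^*(e)>\gamma$.

Recall that a subset of a Euclidean space is \emph{analytic} if it is a continuous image of a Borel set, and \emph{coanalytic} if its complement is analytic.

\subsection{Equity and Efficiency Axioms}

\begin{definition}[Anonymity]
A SWF $W$ is \emph{strongly anonymous} if $W(x_{\pi(1)},x_{\pi(2)},\cdots)=W(x)$ for all $x\in X$ and all permutations $\pi$ of $\N$.
It satisfies AN if this holds for the permutations that move finitely many dates.
\end{definition}

\begin{definition}[Efficiency]
A SWF $W$ satisfies WP if $W(x)<W(y)$ whenever $x_t<y_t$ for all $t$.
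It satisfies AWP if $W(x)<W(y)$ whenever $x\lhd y$.
It is \emph{monotone} if $W(x)\le W(y)$ whenever $x\le y$.
\end{definition}

\begin{definition}[Stationarity]
A SWF $W$ is \emph{stationary} if, for all $a\in Y$ and $x,y\in X$,
\[
W(a,x)\ge W(a,y)\quad\Longleftrightarrow\quad W(x)\ge W(y).
\]
\end{definition}

The axioms for a SWO are analogous.
Clearly AWP implies WP.
All the axioms are preserved when $W$ is replaced by $\arctan W$, so a SWF may be assumed bounded.

\section{SWF satisfying Anonymity and Almost Weak Pareto on Vector Domains}
\label{sec:3}

We first characterize the domains that admit a stationary SWF.
We then show that, for planar domains and for analytic domains, these are just the $\Z$-free ones.
The last subsection treats dimension three.

\subsection{Stationary SWF for $Y\subset\R^d$}

For an ordinal $\beta$ and $x\in X$, let
\[
L_\beta(x)=|\{t:h(x_t)\le\beta\}|,\qquad U_\beta(x)=|\{t:h^*(x_t)\le\beta\}|.
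\]
We call $-L_\beta$ and $U_\beta$ the \emph{scores of level $\beta$}.
They take values in the countable ordered set $\overline{\Z}=\Z\cup\{\pm\infty\}$.
Each score is invariant under all permutations and, by Lemma \ref{L1}(a), is nondecreasing in $x$.
Placing the same $a$ in front of two streams adds the same integer to their scores, so the comparison of the two scores is unchanged.
Therefore every lexicographic comparison of scores is strongly anonymous, monotone and stationary.

\begin{lemma}
\label{L2}
Let $\gamma$ be an ordinal.
If $x\lhd y$ and $m(x_t)\le\gamma$ for infinitely many $t$, then some score of level at most $\gamma$ is strictly larger at $y$ than at $x$.
\end{lemma}

\begin{proof}
Choose $N$ with $x_t<y_t$ for all $t>N$.
For some $t>N$, either $h(x_t)\le\gamma$ or $h^*(y_t)\le h^*(x_t)\le\gamma$.
In the first case let $\beta=\min_{t>N}h(x_t)\le\gamma$.
By Lemma \ref{L1}(a), $h(y_t)>\beta$ for every $t>N$.
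The dates counted by $L_\beta(y)$ thus form a finite proper subset of those counted by $L_\beta(x)$, and $L_\beta(y)<L_\beta(x)$.
In the second case, the dual argument with $\beta=\min_{t>N}h^*(y_t)$ gives $U_\beta(x)<U_\beta(y)$.
\end{proof}

This is enough to construct a SWO on every $\Z$-free domain.

\begin{proposition}
\label{P1}
If $Y\subset\R^d$ is $\Z$-free, there is an explicitly defined SWO on $X$ that is monotone, strongly anonymous and stationary, and satisfies AWP.
\end{proposition}

\begin{proof}
Let $\gamma$ be the ordinal $\sup_{a\in Y}m(a)$.
Well order the scores of level at most $\gamma$ by their level, putting $-L_\beta$ before $U_\beta$.
Rank two streams by the first score on which they differ, and declare them indifferent if there is none.
If $x\lhd y$, no score favors $x$, and some score favors $y$ by Lemma \ref{L2}.
\end{proof}

When only countably many scores are involved, they can be combined into a real number.

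\begin{lemma}
\label{L3}
For every $Y\subset\R^d$ and $\gamma<\omega_1$, there is a monotone, strongly anonymous and stationary $W_\gamma:X\to[0,1]$ such that $W_\gamma(x)<W_\gamma(y)$ whenever $x\lhd y$ and $m(x_t)\le\gamma$ for infinitely many $t$.
\end{lemma}

\begin{proof}
List the scores of level at most $\gamma$ as $T_1,T_2,\cdots$, with repetitions allowed.
List the non-empty finite strings over $\overline{\Z}$ as $s^1,s^2,\cdots$, and let $k_n$ be the length of $s^n$.
Define
\[
W_\gamma(x)=\sum_{n=1}^\infty 2^{-n}\,\mathbf 1\bigl\{(T_1(x),\cdots,T_{k_n}(x))\ge_{\mathrm{lex}}s^n\bigr\}.
\]
Suppose that the score sequences of $x$ and $y$ first differ at $k$, with $T_k(x)<T_k(y)$.
Then every summand is at least as large at $y$ as at $x$, and the summand for the string $(T_1(y),\cdots,T_k(y))$ is strictly larger.
Thus $W_\gamma$ represents the lexicographic comparison of $T_1,T_2,\cdots$, and Lemma \ref{L2} applies.
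\end{proof}

The next lemma shows that no stationary SWF can serve a larger class of domains.
It does not assume monotonicity.

\begin{lemma}
\label{L4}
Let $Y\subset\R^d$.
If a stationary SWF satisfies AN and WP, then $Y$ has bounded rank.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{theorem}
\label{T1}
For every $d$ and every non-empty $Y\subset\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a stationary SWF satisfying AN and WP.
\item[(ii)] There is a monotone, strongly anonymous and stationary SWF satisfying AWP.
\item[(iii)] $Y$ has bounded rank.
\item[(iv)] There is $u:Y\to\R$ such that $a<b$ implies $u(a)<u(b)$, and $u(Y)$ is $\Z$-free.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{L4} and \ref{L3} give (i)$\Rightarrow$(iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial.

Assume (iii), with bound $\gamma$.
Let $\Lambda$ consist of the ordinals up to $\gamma$, followed by a second copy of them in reverse order.
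Send $a\in Y$ to $h(a)$ in the first copy if $h(a)\le\gamma$, and to $h^*(a)$ in the second copy otherwise.
By Lemma \ref{L1}(a), this map is strictly increasing.
The linear order $\Lambda$ is $\Z$-free, and it embeds in $\R$ because it is countable.
This gives (iv).

Assume (iv).
By \citet[Lemmas 1 and 9]{dubey2026}, the $\Z$-free set $u(Y)\subset\R$ admits a stationary SWF $V$ satisfying AN and AWP.
Then $W(x)=V(u(x_1),u(x_2),\cdots)$ satisfies (i).
\end{proof}

\subsection{SWF for $Y\subset\R^2$ and for analytic $Y$}

Let $G$ be the set of points of $\R^d$ with at most one irrational coordinate.
It is a countable union of lines parallel to the coordinate axes.

\begin{lemma}
\label{L5}
Let $Y\subset\R^d$.
\begin{enumerate}
\item[(a)] The maps $h$ and $h^*$ take countably many values on each axis-parallel line, and hence on $G$.
\item[(b)] If $a<b$ agree in at most one coordinate, then $a\le e\le b$ for some $e\in G$.
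\item[(c)] If $Y$ is $\Z$-free, it meets each axis-parallel line in a countable set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Along such a line, $h$ is a nondecreasing map from $\R$ to a well ordered set.
Every value except the largest, if there is one, has a next value.
Between two points with these consecutive values lies a rational, where $h$ takes one of the two.
So each value is the largest, or is taken at a rational, or immediately precedes a value taken at a rational.
The argument for $h^*$ is dual.

(b) In each coordinate where $a$ and $b$ differ, choose a rational between them. In the remaining coordinate, if any, keep their common value.

(c) Let $a<b$ in $Y$.
If $h(a)\ne\infty$, then $h(a)<h(b)$.
Otherwise $h^*(a)\ne\infty$, and so $h^*(b)<h^*(a)$.
Thus $(h,h^*)$ is one-to-one on every chain in $Y$, and (a) applies.
\end{proof}

\begin{theorem}
\label{T2}
Let $Y\subset\R^d$ be non-empty, and suppose that $d\le2$ or that $Y$ is analytic.
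The following are equivalent.
\begin{enumerate}
\item[(i)] There is a SWF satisfying AN and WP.
\item[(ii)] There is a monotone, strongly anonymous and stationary SWF satisfying AWP.
\item[(iii)] $Y$ is $\Z$-free.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).
By \citet{dubey2011}, no SWF satisfies AN and WP on a domain order-isomorphic to $\Z$.
Restricting a SWF to a chain therefore shows that (i) implies (iii).
By Theorem \ref{T1}, it remains to show that a $\Z$-free $Y$ has bounded rank.

Suppose that $d\le2$.
By Lemma \ref{L5}(a), some $\gamma<\omega_1$ exceeds every countable ordinal that is a value of $h$ or $h^*$ on $G$.
If a point of $Y$ had an ordinal height greater than $\gamma+1$, Lemma \ref{L1}(b) would give $a<b$ in $Y$ with $h(a)=\gamma$ and $h(b)=\gamma+1$.
Since $d\le 2$, these distinct points agree in at most one coordinate.
So some $e\in G$ lies between them, and $h(e)\in\{\gamma,\gamma+1\}$, contrary to the choice of $\gamma$.
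Hence every height on $Y$ is $\infty$ or at most $\gamma+1$, and the same holds for depths.
As $Y$ is $\Z$-free, $m\le\gamma+1$ on $Y$.

Suppose that $Y$ is analytic.
Define a relation on $\R^d\times\R^d$ by
\[
(a',b')\prec(a,b)\quad\Longleftrightarrow\quad a',a,b,b'\in Y\ \text{ and }\ a'<a\le b<b'.
\]
It is analytic, and it is well founded because $Y$ is $\Z$-free.
By the Kunen--Martin theorem, the rank function of a well-founded analytic relation on a Polish space is bounded by a countable ordinal \citep[Theorem 31.1]{kechris1995}.
Induction on $\beta$, using Lemma \ref{L1}(b), shows that a pair $a\le b$ in $Y$ with $h(a)\ge\beta$ and $h^*(b)\ge\beta$ has $\prec$-rank at least $\beta$.
Taking $a=b$ gives a countable bound for $m$ on $Y$.
\end{proof}

\subsection{SWF for $Y\subset\R^3$}

Without stationarity, different streams may be evaluated by different functions $W_\gamma$.
The next lemma says when these can be pieced together.
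It uses the axiom of choice to select one $W_\gamma$ for each $\gamma<\omega_1$.

\begin{lemma}
\label{L6}
Let $\Lambda$ be a countable linearly ordered set, let $\kappa:X\to\Lambda$ be nondecreasing, and let $\Gamma:X\to\omega_1$.
Suppose that
\begin{enumerate}
\item[(a)] if $x\le y$ and $\kappa(x)=\kappa(y)$, then $\Gamma(x)=\Gamma(y)$;
\item[(b)] for every $x\in X$, $m(x_t)\le\Gamma(x)$ for infinitely many $t$.
\end{enumerate}
Then there is a monotone SWF satisfying AWP that is invariant under every permutation leaving $\kappa$ and $\Gamma$ invariant.
\end{lemma}

\begin{proof}
Choose positive numbers $\varepsilon_i$, $i\in\Lambda$, with finite sum, and let
\[
W(x)=2\sum_{i<\kappa(x)}\varepsilon_i+\varepsilon_{\kappa(x)}W_{\Gamma(x)}(x).
\]
Let $x\le y$.
If $\kappa(x)<\kappa(y)$, then $W(x)<W(y)$.
Otherwise $\kappa$ and $\Gamma$ agree at $x$ and $y$, so $W$ compares the two streams as $W_{\Gamma(x)}$ does.
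Monotonicity and AWP now follow from Lemma \ref{L3} and (b).
The invariance is clear from the formula.
\end{proof}

\begin{lemma}
\label{L7}
Let $Y\subset\R^d$.
If a strongly anonymous SWF satisfies WP, then $Y$ has pointwise countable rank.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{theorem}
\label{T3}
Let $d\le3$ and let $Y\subset\R^d$ be non-empty.
The following are equivalent.
\begin{enumerate}
\item[(i)] There is a strongly anonymous SWF satisfying WP.
\item[(ii)] There is a monotone and strongly anonymous SWF satisfying AWP.
\item[(iii)] $Y$ has pointwise countable rank.
\end{enumerate}
\end{theorem}

\begin{proof}
In view of Lemma \ref{L7} and Theorem \ref{T2}, we need only prove (iii)$\Rightarrow$(ii) for $d=3$.
By (iii) and Lemma \ref{L5}(a), there is $\gamma<\omega_1$ with $m\le\gamma$ on $G$.
Let $M=\{a\in Y:m(a)>\gamma\}$.

Let $a<b$ be points of $M$.
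Every $e$ between them has $h(e)\ge h(a)>\gamma$ and $h^*(e)\ge h^*(b)>\gamma$, so $e\notin G$.
By Lemma \ref{L5}(b), $a$ and $b$ agree in two coordinates, and hence lie on an axis-parallel line.
By Lemma \ref{L5}(c), each point of $M$ is therefore comparable with only countably many points of $M$.
It follows that the graph joining comparable points of $M$ has countable connected components.
For $a\in M$, let $\lambda(a)$ be the supremum of $m$ on the component of $a$.
For $a\in Y\setminus M$, let $\lambda(a)=\gamma$.
Then $m(a)\le\lambda(a)<\omega_1$ for all $a\in Y$.

Let $\kappa(x)=(-L_\gamma(x),U_\gamma(x))$, with pairs ordered lexicographically, and let
\[
\Gamma(x)=
\begin{cases}
\sup_t\lambda(x_t), & \text{if $L_\gamma(x)$ and $U_\gamma(x)$ are both finite},\\
\gamma, & \text{otherwise}.
\end{cases}
\]
Both maps are invariant under all permutations, $\kappa$ is nondecreasing, and condition (b) of Lemma \ref{L6} holds.
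For condition (a), let $x\le y$ and $\kappa(x)=\kappa(y)$.
We may assume that both counts are finite.
Nested finite sets of equal size coincide, so each count is taken over the same dates for $x$ as for $y$.
Thus $x_t\in M$ if and only if $y_t\in M$, and in that case the two points lie in the same component.
Hence $\lambda(x_t)=\lambda(y_t)$ for every $t$, and $\Gamma(x)=\Gamma(y)$.
Lemma \ref{L6} gives (ii).
\end{proof}

We now construct the examples, using the classical coding of well ordered sets of rationals by real numbers.
Enumerate $\Q\cap(0,1)$ without repetition as $q_1,q_2,\cdots$.
For $S\subset\Q\cap(0,1)$, let $c(S)=\sum_{q_n\in S}3^{-n}$; distinct sets have distinct codes.
Define
\[
P=\bigl\{(c(S),\,1-c(S),\,s): S\subset\Q\cap(0,1)\text{ is well ordered},\ s\in S\bigr\}\subset(0,1)^3.
\]
Two points of $P$ are comparable exactly when they come from the same $S$.
So $P$ is a union of mutually incomparable well ordered chains, and every non-zero countable ordinal is the order type of one of them.
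In words, two members of a generation divide one unit, and the division determines the utilities available to the third.
Writing $\mathbf n=(n,n,n)$, let
\[
Y_1=P,\qquad Y_2=P\cup\{\mathbf 2-a:a\in P\},\qquad Y_3=P\cup\{\mathbf n:n\in\N\}.
\]
In $Y_2$ and in $Y_3$, each added point lies above all of $P$.

\begin{lemma}
\label{L8}
No SWF on $Y_3^{\N}$ satisfies AN and WP.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{theorem}
\label{T4}
The sets $Y_1,Y_2,Y_3\subset\R^3$ are coanalytic and $\Z$-free.
\begin{enumerate}
\item[(a)] $Y_1$ admits a monotone, strongly anonymous SWF satisfying AWP, but no stationary SWF satisfying AN and WP.
\item[(b)] $Y_2$ admits a monotone SWF satisfying AN and AWP, but no strongly anonymous SWF satisfying WP.
\item[(c)] $Y_3$ admits an explicit monotone, strongly anonymous and stationary SWO satisfying AWP, but no SWF satisfying AN and WP.
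\end{enumerate}
\end{theorem}

\begin{proof}
The map $c$ is a homeomorphism from the power set of $\Q\cap(0,1)$, with the product topology, onto a compact set.
The sets $S$ that contain an infinite decreasing sequence form an analytic family.
Hence, for each rational $s$, the points of $P$ with third coordinate $s$ form a coanalytic set.
Countable unions of coanalytic sets are coanalytic, so $Y_1$, $Y_2$ and $Y_3$ are coanalytic.

Neither $Y_1$ nor $Y_3$ contains an infinite decreasing sequence, so both are $\Z$-free.
For $a\in P$ coming from $S$, let both $\lambda(a)$ and $\lambda(\mathbf 2-a)$ be the order type of $S$.
In $Y_1$ and $Y_2$ we have $h(a)<\lambda(a)$, and in $Y_2$ we have $h^*(\mathbf 2-a)<\lambda(a)$.
Thus $m<\lambda<\omega_1$ on both domains, and $Y_2$ is $\Z$-free too.

(a) Comparable points of $Y_1$ have the same $\lambda$.
So Lemma \ref{L6} applies with $\kappa$ constant and $\Gamma(x)=\sup_t\lambda(x_t)$, and gives a strongly anonymous SWF.
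On the other hand, for each $\beta<\omega_1$, the point in position $\beta$ of a chain of type $\beta+\omega$ has height $\beta$ and depth $\infty$.
Hence $Y_1$ does not have bounded rank, and Lemma \ref{L4} applies.

(b) Fix a free ultrafilter $\mathcal U$ on $\N$.
Let $\kappa(x)=0$ if $\{t:x_t\in P\}\in\mathcal U$, and $\kappa(x)=1$ otherwise.
Let
\[
\Gamma(x)=\min\bigl\{\gamma:\{t:\lambda(x_t)\le\gamma\}\in\mathcal U\bigr\}\le\sup_t\lambda(x_t)<\omega_1.
\]
Both maps are invariant under finite permutations, $\kappa$ is nondecreasing, and condition (b) of Lemma \ref{L6} holds.
Suppose that $x\le y$ and $\kappa(x)=\kappa(y)$.
For all $t$ in some member of $\mathcal U$, the comparable points $x_t$ and $y_t$ are both in $P$ or both outside $P$, so that $\lambda(x_t)=\lambda(y_t)$.
Hence $\Gamma(x)=\Gamma(y)$, and Lemma \ref{L6} gives the SWF.
On the other hand, the point $(1,1,1)$ has height and depth $\omega_1$ relative to $Y_2$, so Lemma \ref{L7} applies.

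(c) This follows from Proposition \ref{P1} and Lemma \ref{L8}.
\end{proof}

As in \citet{dubey2026}, we call a SWO non-constructive if its existence entails that of a non-Ramsey set, and we regard an explicitly defined SWO as constructive.

\begin{corollary}
\label{C1}
Each of the following statements holds for all non-empty $Y\subset\R^d$ if and only if $d\le2$.
\begin{enumerate}
\item[(a)] A SWF satisfying AN and AWP exists exactly when $Y$ is $\Z$-free.
\item[(b)] No SWF satisfying AN and AWP exists exactly when every SWO satisfying these axioms is non-constructive.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $d\le2$.
Statement (a) follows from Theorem \ref{T2}.
If $Y$ is $\Z$-free, Proposition \ref{P1} gives an explicit SWO.
Otherwise, any SWO satisfying AN and AWP restricts to one satisfying AN and WP on a domain order-isomorphic to $\Z$, and this entails a non-Ramsey set by \citet[Theorem 1]{dubey2011a}.
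So (b) holds.
For $d\ge3$, both statements fail for $Y_3$, with zeros in any additional coordinates.
\end{proof}

\begin{remark}
The threshold depends on counting a gain in a single coordinate as an improvement.
Suppose instead that a generation is better off only if every coordinate rises, written $a\ll b$, and define AWP, $h$ and $h^*$ accordingly.
Lemmas \ref{L1}--\ref{L3} hold with $\ll$ in place of $<$.
A point of $\Q^d$ lies between any $a\ll b$, so the planar argument in Theorem \ref{T2} works for every $d$, with $\Q^d$ in place of $G$.
This weaker form of AWP is therefore compatible with the other axioms whenever $Y$ has no $\ll$-chain ordered like $\Z$.
\end{remark}

\section{Conclusion}
\label{sec:4}

For domains in the line or the plane, and for analytic domains in any dimension, the absence of a chain ordered like the integers secures an explicit order, a real-valued function, strong anonymity and stationarity at once.
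In $\R^3$ each of these successive demands excludes further domains, as Table \ref{tab1} records.

\begin{table}[!ht]
\centering
\caption{Domains admitting an ethical ranking that satisfies AWP}
\label{tab1}
{\footnotesize
\begin{tabular}{lllccc}
\toprule
Requirement & $d\le2$, or $Y$ analytic & Arbitrary $Y\subset\R^3$ & $Y_1$ & $Y_2$ & $Y_3$\\
\midrule
Explicit SWO, AN & $\Z$-free & $\Z$-free & yes & yes & yes\\
SWF, AN & $\Z$-free & not characterized & yes & yes & no\\
SWF, strong anonymity & $\Z$-free & pointwise countable rank & yes & no & no\\
SWF, AN, stationarity & $\Z$-free & bounded rank & no & no & no\\
\bottomrule
\end{tabular}}
\end{table}

Two cases are left unresolved.
We have not characterized the domains admitting a strongly anonymous SWF when $d\ge4$, where Lemma \ref{L7} gives only a necessary condition.
Under AN alone, we have no characterization for $d\ge3$, and we do not know whether WP and AWP admit the same domains.

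\appendix
\section{Proofs of Lemmas \ref{L4}, \ref{L7}, and \ref{L8}}
\label{app}

\subsection{Proof of Lemma \ref{L4}}

\begin{proof}
Let $W$ be stationary and satisfy AN and WP, and suppose that $Y$ does not have bounded rank.
We construct an increasing one-parameter family of streams and show that, at each continuity point of welfare along the family, certain changes at finitely many dates have no effect.
This will contradict WP.

\medskip
\noindent\textbf{Step 1: $W$ satisfies AWP.}
Let $x\lhd y$.
Apply to both streams a finite permutation that brings the dates with $x_t=y_t$ to the front.
Deleting these dates leaves a pair to which WP applies.
By stationarity and AN, $W(x)<W(y)$.

\medskip
\noindent\textbf{Step 2: countably many classes of pairs.}
By a \emph{pair} we mean $(a,b)\in Y^2$ with $a<b$.
Two streams \emph{differ by} $(a,b)$ if they agree except at one date, where one has $a$ and the other has $b$.
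By AN, their welfare levels are then $W(a,v)$ and $W(b,v)$ for some $v\in X$.

For rationals $p<q$, let $S_{p,q}$ be the set of pairs $(a,b)$ such that, for some $w\in X$, one of $W(a,w)$ and $W(b,w)$ is below $p$ and the other is above $q$.
We claim that
\begin{equation}
\label{E1}
\text{two streams differing by a pair in $S_{p,q}$ cannot both have welfare in $[p,q]$.}
\end{equation}
Suppose that $W(a,v)$ and $W(b,v)$ lie in $[p,q]$, and let $w$ witness $(a,b)\in S_{p,q}$.
Then $W(a,w)-W(a,v)$ and $W(b,w)-W(b,v)$ have opposite signs.
But by stationarity both have the sign of $W(w)-W(v)$.
This proves \eqref{E1}.

Define the \emph{size} of a pair $(a,b)$ as $\min\{h(a),h^*(b)\}$.
Call a set of pairs \emph{large} if, for every $\beta<\omega_1$, it contains a pair of size at least $\beta$.
The set of all pairs is large: given $\beta$, take $b\in Y$ with $m(b)>\beta$, and then $a<b$ in $Y$ with $h(a)\ge\beta$.
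Let $\mathcal S$ be the countable family consisting of this set and all large sets $S_{p,q}$.

Only countably many $S_{p,q}$ are not large, so some $\gamma<\omega_1$ exceeds the size of every pair in any of them.
Let $M=\{a\in Y:m(a)\ge\gamma\}$.
Then
\begin{equation}
\label{E2}
\text{every $S_{p,q}$ that contains a pair of points of $M$ belongs to $\mathcal S$.}
\end{equation}

\medskip
\noindent\textbf{Step 3: the family of streams.}
Let $(S_t,\theta_t)_{t\in\N}$ list every element of $\mathcal S\times(\Q\cap(0,1))$ infinitely often, and let $k_t=\lfloor\theta_tt\rfloor\le t-1$.
For each $t$ there is a chain
\[
c_t(0)<c_t(1)<\cdots<c_t(t)\quad\text{in }M,\qquad\text{with }\bigl(c_t(k_t),c_t(k_t+1)\bigr)\in S_t.
\]
To obtain it, take a pair $(a,b)\in S_t$ of size at least $\gamma+t$.
By Lemma \ref{L1}(b), we can descend $k_t$ steps from $a$ through points of height at least $\gamma$, and ascend $t-1-k_t$ steps from $b$ through points of depth at least $\gamma$.
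The lower points have depth at least $h^*(b)$, and the upper points have height at least $h(a)$.
So the whole chain lies in $M$.

For $r\in(0,1)$, define
\[
z^r_t=c_t(\lfloor rt\rfloor),\qquad f(r)=W(z^r).
\]
If $r<s$, then $z^r\lhd z^s$.
By Step 1, $f$ is strictly increasing, and its continuity points are therefore dense in $(0,1)$.

\medskip
\noindent\textbf{Step 4: changes at one date.}
We claim that if two streams differ by a pair of points of $M$, then at most one value of $f$ lies strictly between their welfare levels.
Otherwise there are $r<s$ and rationals $p,q$, strictly between these two levels, with
\[
p<f(r)<f(s)<q.
\]
The given pair then belongs to $S_{p,q}$, so $S_{p,q}\in\mathcal S$ by \eqref{E2}.
Choose a rational $\theta\in(r,s)$.
Choose $t$ with $(S_t,\theta_t)=(S_{p,q},\theta)$, so large that $k_t+1\le\lfloor st\rfloor$.
Let $z$ be obtained from $z^\theta$ by replacing $c_t(k_t)$ with $c_t(k_t+1)$ at date $t$.
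Then $z^r\lhd z^\theta\lhd z^s$ and $z^r\lhd z\lhd z^s$, so $W(z^\theta)$ and $W(z)$ both lie in $[p,q]$.
As these two streams differ by a pair in $S_{p,q}$, this contradicts \eqref{E1}.

\medskip
\noindent\textbf{Step 5: the contradiction.}
Call a stream $z$ \emph{admissible} if $z_t\in\{c_t(0),\cdots,c_t(t)\}$ for all $t$.
Let $s$ be a continuity point of $f$.
Then other values of $f$ accumulate at $f(s)$ from both sides.
By Step 4, if two admissible streams differ at one date and one of them has welfare $f(s)$, so does the other.
By induction,
\begin{equation}
\label{E3}
W(z)=f(s)\quad\text{for every admissible $z$ that differs from $z^s$ at finitely many dates.}
\end{equation}

Fix a continuity point $r$, and let $y_t=c_t(\lfloor rt\rfloor+1)$.
By WP, $f(r)<W(y)$.
Since $f$ is continuous at $r$, there is a continuity point $s>r$ with $f(s)<W(y)$.
Let $z_t=\max\{y_t,z^s_t\}$.
For all large $t$ we have $\lfloor rt\rfloor+1<\lfloor st\rfloor$, and so $z_t=z^s_t>y_t$.
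Thus $y\lhd z$, and \eqref{E3} gives
\[
W(y)<W(z)=f(s)<W(y),
\]
a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{L7}}

\begin{proof}
Let $W$ be bounded and strongly anonymous, and satisfy WP.
Suppose that $m(e)\ge\omega_1$ for some $e\in\R^d$.
For $\rho,\sigma<\omega_1$, the sets
\[
P_\rho=\{a\in Y:a<e,\ h(a)\ge\rho\},\qquad Q_\sigma=\{b\in Y:b>e,\ h^*(b)\ge\sigma\}
\]
are non-empty by Lemma \ref{L1}(b).
Below, the letters $A$ and $B$ denote non-empty countable subsets of $P_0$ and $Q_0$, respectively.
By strong anonymity, all streams that have range $A\cup B$ and take each of their values infinitely often have the same welfare.
Denote it by $w(A,B)$.

Write $A\sqsubset A'$ if every element of $A'$ is strictly above some element of $A$.
Write $B\sqsubset^* B'$ if every element of $B$ is strictly below some element of $B'$.
Then
\begin{equation}
\label{E4}
A\sqsubset A'\ \text{ and }\ B\sqsubset^* B'\quad\Longrightarrow\quad w(A,B)<w(A',B').
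\end{equation}
Indeed, let $(x_t,y_t)_{t\in\N}$ list infinitely often each $(a,b)\in(A\cup B)\times(A'\cup B')$ with $a<b$.
Every element of $A$ is below every element of $B'$.
Together with the two hypotheses, this shows that $x$ takes each value in $A\cup B$ infinitely often, and that $y$ takes each value in $A'\cup B'$ infinitely often.
So \eqref{E4} follows from WP.

By Lemma \ref{L1}(b), for each $A'\subset P_{\rho+1}$ there is $A\subset P_\rho$ with $A\sqsubset A'$.
Likewise, for each $B\subset Q_{\sigma+1}$ there is $B'\subset Q_\sigma$ with $B\sqsubset^* B'$.
Define
\[
u(\rho,B)=\inf_{A\subset P_\rho}w(A,B),\qquad v(\rho,\sigma)=\sup_{B\subset Q_\sigma}u(\rho,B).
\]
We first show that
\begin{equation}
\label{E5}
B\sqsubset^* B'\sqsubset^* B''\quad\Longrightarrow\quad u(\rho,B)<u(\rho+2,B'').
\end{equation}
Choose $A_n\subset P_{\rho+2}$ with $w(A_n,B'')\to u(\rho+2,B'')$.
Choose $A'\subset P_{\rho+1}$ and $A\subset P_\rho$ with $A\sqsubset A'\sqsubset\bigcup_nA_n$.
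By \eqref{E4},
\[
u(\rho,B)\le w(A,B)<w(A',B')<w(A_n,B'')\quad\text{for all }n,
\]
and \eqref{E5} follows on letting $n\to\infty$.

Next choose $B_n\subset Q_{\sigma+4}$ with $u(\rho,B_n)\to v(\rho,\sigma+4)$.
Choose $B^k\subset Q_{\sigma+(4-k)}$, for $k=1,\cdots,4$, with
\[
\textstyle\bigcup_nB_n\sqsubset^* B^1\sqsubset^* B^2\sqsubset^* B^3\sqsubset^* B^4.
\]
By \eqref{E5}, $u(\rho,B_n)<u(\rho+2,B^2)<u(\rho+4,B^4)$ for all $n$.
Hence
\begin{equation}
\label{E6}
v(\rho,\sigma+4)<v(\rho+4,\sigma)\qquad\text{for all }\rho,\sigma<\omega_1.
\end{equation}

The sets $P_\rho$ and $Q_\sigma$ shrink as their indices grow.
So $v$ is nondecreasing in $\rho$ and nonincreasing in $\sigma$.
For each $\rho$, the map $v(\rho,\cdot)$ therefore has an eventual value $\bar v(\rho)$.
The map $\bar v:\omega_1\to\R$ is nondecreasing, and hence eventually constant.
But \eqref{E6} gives $\bar v(\rho)<\bar v(\rho+4)$ for every $\rho$, a contradiction.
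\end{proof}

\subsection{Proof of Lemma \ref{L8}}

\begin{proof}
Only finite permutations are available here, so the streams we compare must already be aligned at all but finitely many dates.
We arrange this with a sequence of functions that cohere modulo finite sets, a device familiar from the construction of Aronszajn trees \citep[Chapter II]{kunen1980}.

\medskip
\noindent\textbf{Step 1: labelling the dates.}
A \emph{label} is a pair $(\zeta,\tau)$ of ordinals with $\tau\le\zeta<\omega_1$.
We construct functions $\ell_\alpha$, for $\alpha<\omega_1$, defined on sets $D_\alpha\subset\N$, such that
\begin{enumerate}
\item[(i)] $\N\setminus D_\alpha$ is infinite;
\item[(ii)] the values of $\ell_\alpha$ are the labels with $\zeta\le\alpha$, and each is taken infinitely often;
\item[(iii)] if $\alpha'<\alpha$, then $\ell_\alpha(t)$ is defined and equals $\ell_{\alpha'}(t)$ for all but finitely many $t\in D_{\alpha'}$.
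\end{enumerate}
Let $\ell_0$ be $(0,0)$ on the even dates.
For $\alpha>0$, choose $\alpha_1\le\alpha_2\le\cdots$ below $\alpha$ such that every $\alpha'<\alpha$ is at most some $\alpha_n$.
By (i) and (iii), the set $D_{\alpha_1}\cup\cdots\cup D_{\alpha_n}$ has infinite complement.
Choose $t_n$ in this complement, with $t_1<t_2<\cdots$.
At a date $t$ that is none of the $t_n$, let $\ell_\alpha(t)=\ell_{\alpha_n}(t)$ for the least $n$ with $t\in D_{\alpha_n}$, if there is one.
Use $t_2,t_4,\cdots$ to list infinitely often each of the countably many labels with $\zeta\le\alpha$.
Leave $\ell_\alpha$ undefined at all remaining dates, which include $t_1,t_3,\cdots$.

Then (i) and (ii) hold.
Each $D_{\alpha_n}$ contains only finitely many of the dates $t_k$, and $\ell_{\alpha_n}$ conflicts with $\ell_{\alpha_1},\cdots,\ell_{\alpha_{n-1}}$ at only finitely many dates.
So (iii) holds for $\alpha'=\alpha_n$, and by the induction hypothesis it holds for every $\alpha'<\alpha$.

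\medskip
\noindent\textbf{Step 2: the streams.}
Define $g_\rho:\N\to\N$ for $\rho<\omega_1$ as follows.
Let $g_0(t)=t$.
For $\rho>0$, list the smaller ordinals as $\rho_1,\rho_2,\cdots$, with repetitions allowed, and let $g_\rho(t)=1+\max_{n\le t}g_{\rho_n}(t)$.
Then $g_\rho(t)\ge t$ for all $t$.
If $\rho<\rho'$, then $g_\rho(t)<g_{\rho'}(t)$ for all large $t$.

For each $\zeta<\omega_1$, choose a strictly increasing family $(p(\zeta,\rho))_{\rho\le\zeta}$ of points of $P$.
For $\rho\le\alpha<\omega_1$, define $x^{\rho,\alpha}\in Y_3^\N$ by
\[
x^{\rho,\alpha}_t=
\begin{cases}
p(\zeta,\rho), & \text{if $t\in D_\alpha$ and $\ell_\alpha(t)=(\zeta,\tau)$ with $\rho\le\tau$},\\
g_\rho(t)\,(1,1,1), & \text{otherwise}.
\end{cases}
\]
As $\rho$ increases, a date labelled $(\zeta,\tau)$ climbs the chain $p(\zeta,\cdot)$ up to position $\tau$ and then moves to the diagonal.

\medskip
\noindent\textbf{Step 3: comparing the streams.}
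Suppose that a bounded $W$ satisfies AN and WP.
We claim that
\begin{equation}
\label{E7}
W(x^{\rho,\alpha})<W(x^{\rho',\alpha'})\qquad\text{whenever }\rho<\rho'\le\alpha'\le\alpha.
\end{equation}
Write $x=x^{\rho,\alpha}$ and $y=x^{\rho',\alpha'}$.
There is a finite set $F$ of dates outside which $g_\rho<g_{\rho'}$ and $\ell_\alpha$ extends $\ell_{\alpha'}$.

Let $t\notin F$.
If $y_t\in P$, then $t$ has the same label $(\zeta,\tau)$ under $\ell_{\alpha'}$ and $\ell_\alpha$, with $\tau\ge\rho'$.
In this case $x_t=p(\zeta,\rho)<p(\zeta,\rho')=y_t$.
If $y_t$ is on the diagonal, then $x_t$ is either in $P$ or lower on the diagonal.
So $x_t<y_t$ for every $t\notin F$.

Let $t\in F$.
There is $\zeta$ with $\rho'\le\zeta\le\alpha'$ and $p(\zeta,\rho)<y_t$.
Indeed, if $y_t\in P$ we take the first entry of $\ell_{\alpha'}(t)$, and otherwise we take $\zeta=\alpha'$.
By (ii), infinitely many $s\notin F$ have $\ell_{\alpha'}(s)=(\zeta,\rho)$.
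At each of them, $x_s=p(\zeta,\rho)$ and $y_s=g_{\rho'}(s)(1,1,1)$.
Hence, for all sufficiently large such $s$,
\[
x_s<y_t\qquad\text{and}\qquad x_t<y_s.
\]
Choose one such $s$ for each $t\in F$, using distinct dates for distinct $t$, and interchange $x_t$ and $x_s$.
The resulting finite permutation of $x$ is strictly below $y$ at every date.
By AN and WP, \eqref{E7} follows.

\medskip
\noindent\textbf{Step 4: the contradiction.}
Let $u(\rho)=\inf\{W(x^{\rho,\alpha}):\rho\le\alpha<\omega_1\}$, and let $\rho+2\le\rho'$.
Choose $\alpha_n\ge\rho'$ with $W(x^{\rho',\alpha_n})\to u(\rho')$, and let $\alpha=\sup_n\alpha_n<\omega_1$.
By \eqref{E7},
\[
u(\rho)\le W(x^{\rho,\alpha})<W(x^{\rho+1,\alpha})<W(x^{\rho',\alpha_n})\quad\text{for all }n.
\]
Hence $u(\rho)<u(\rho')$.
In particular, $u$ is strictly increasing on the countable limit ordinals.
These form a set of order type $\omega_1$, which is a contradiction.
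\end{proof}

\end{document}
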